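# Nonreversible Langevin Samplers without Bias: Construction, Order and a Topological Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonreversible drift improves a Langevin sampler, but discretising it introduces a bias, and the Metropolis–Hastings correction of that bias restores reversibility. The usual ways out are to tolerate the bias or to enlarge the state space. We show that neither is needed. We construct explicit randomised integrators of any order, for the nonreversible flow and for the full diffusion, which are Markov chains on the original state space and leave every smooth target exactly invariant at every step size. For the drift $J\nabla\log\pi$, two leapfrog moves give weak order one, and the number of gradient evaluations needed to integrate the flow to order $r$ depends only on $r$. On the torus we determine which drifts can be treated with boundedly many evaluations and short steps: they are exactly those of mean zero under the target. The resulting splitting scheme never has a larger asymptotic variance than its reversible part, and it attains the variance of the infinite drift limit. For a family of Gaussian targets with condition number $\kappa$, it mixes after $O(\kappa^{1/2+\delta})$ gradient evaluations, for any $\delta>0$.

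## 1. Introduction

Let $\pi\propto e^{-U}$ be a smooth probability density on $\mathsf X=\mathbb R^d$ or on $\mathsf X=\mathbb T^d=(\mathbb R/\mathbb Z)^d$. Markov chain Monte Carlo estimates an expectation $\pi(f)$ by averaging $f$ along a Markov process which leaves $\pi$ invariant. Among such processes are the diffusions

$$dX_t=\big(\nabla\log\pi(X_t)+\beta\gamma(X_t)\big)\,dt+\sqrt2\,dW_t,\qquad \nabla\cdot(\pi\gamma)=0. \tag{1.1}$$

The standard example is $\gamma=J\nabla\log\pi$ with $J$ skew-symmetric. The reversible case $\beta=0$ is the worst member of this family, for the spectral gap [13, 14] and for the asymptotic variance [7, 20].

It is not clear how to keep this advantage in discrete time. A discretisation of (1.1) generally has the wrong invariant measure, while its Metropolis–Hastings correction is reversible. Duncan, Pavliotis and Zygalakis [8] chose to accept a bias. They alternate a Metropolised step for the reversible part with a deterministic integrator of order $r$ for the flow

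$$\dot x=\gamma(x), \tag{1.2}$$

run for time $\beta\Delta t$. The leading term of their bias has size $\beta^{r+1}\Delta t^r$, so the drift which reduces the variance also increases the bias.

We ask whether this trade-off is necessary. *Can the flow (1.2), or the diffusion (1.1), be approximated by a Markov chain on $\mathsf X$ which leaves $\pi$ exactly invariant and evaluates the target a bounded number of times per step?*

Earlier work suggests that it cannot. For $\gamma=J\nabla\log\pi$ the flow preserves $\pi$ because it conserves both $U$ and volume. Tupper [24] proved that in the plane no deterministic integrator using finitely many evaluations conserves both for all $U$. The nonreversible Metropolis–Hastings algorithm of Bierkens [2] is exact, but it needs a vorticity kernel satisfying a global constraint, which is constructed there for Gaussian targets. Poncet [19] reports being unable to find a suitable kernel for (1.1), and passes instead to the state space $\mathsf X\times\{\pm1\}$; see also [15]. These lifted chains are unbiased, but they reverse the drift upon rejection, so in equilibrium they follow $\gamma$ and $-\gamma$ equally often. Rejection sampling on path space [1, 4] removes discretisation error altogether, using a priori bounds on the drift and a random number of evaluations. For reversible dynamics, Fathi and Stoltz [11] obtained Metropolised schemes with second order accurate transport coefficients. A more accurate Hamiltonian proposal does not by itself raise the weak order [6].

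The answer is nevertheless positive, and the simplest scheme is short. Given $x$, draw $p\sim\mathcal N(0,I)$. First for $A=\sqrt{\Delta t/2}\,(I-J)$ and then for $A=\sqrt{\Delta t/2}\,(I+J)$, propose

$$x'=x+A\big(p-\tfrac12A^\top\nabla U(x)\big),\qquad p'=p-\tfrac12A^\top\big(\nabla U(x)+\nabla U(x')\big). \tag{1.3}$$

Accept each proposal by the Metropolis rule for the energy $U+|p|^2/2$, and replace $p$ by $-p$ upon rejection. After the second move, discard $p$. Each move preserves $\pi\otimes\mathcal N(0,I)$, so there is no bias. The two moves do not commute, and their commutator produces the drift $J\nabla\log\pi$.

Developing this observation, we obtain:

1. explicit, exactly invariant integrators of every order for (1.2) and (1.1), covering all the drifts proposed in [8];
2. a characterisation, on $\mathbb T^d$, of the drifts for which such integrators exist, namely those with $\pi(\gamma)=0$;
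3. an unbiased splitting scheme which inherits the spectral gap of its reversible part, never has a larger asymptotic variance, and attains the infinite drift variance when $\beta\to\infty$ and $\beta\Delta t\to0$;
4. a Gaussian example in which the gain persists when cost is counted in gradient evaluations.

The tools are borrowed. The individual moves are those of generalised hybrid Monte Carlo [12, 9], applied to Hamiltonian dynamics or to a planar form of isokinetic dynamics [21]. They are combined by means of Chow's theorem [5] and the cubature argument of Lyons and Victoir [16]. The idea that a closed cycle of local moves can drive a current along level sets was suggested by the edge currents of periodically driven lattices [22]. The negative result uses the polynomial method for decision trees [18].

Section 2 fixes the setting, and Section 3 constructs the integrators. Section 4 treats the torus, Section 5 the splitting scheme, and Section 6 Gaussian targets. The proofs are collected in Section 7 and the Appendix, and Section 8 discusses limitations.

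## 2. Properties of the Nonreversible Dynamics

We write the drift in the form used in [17],

$$\gamma_j=\frac1\pi\sum_k\partial_k(\pi Q_{jk}),\qquad Q(x)=-Q(x)^\top. \tag{2.1}$$

The generator of (1.1) is $\mathcal L_\beta=\mathcal S+\beta\mathcal A$, where $\mathcal S=\Delta-\nabla U\cdot\nabla$ and $\mathcal A=\gamma\cdot\nabla$. We put $\mathcal L=\mathcal L_1$ and denote the flow of (1.2) by $\phi_t$. The space $C_b^\infty$ consists of the smooth functions which are bounded together with all their derivatives. Inner products, norms and adjoints refer to $L^2(\pi)$, and $L_0^2$ is the subspace of mean zero functions.

Invariance of our schemes will hold for every smooth $U$ with $e^{-U}$ integrable. For statements about accuracy we need more.

**Assumptions 2.1.**

1. The derivatives of $U$ of order at least two are bounded.
2. The drift is given by (2.1) with $Q\in C_b^\infty$, and its derivatives of order at least one are bounded.

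On $\mathbb T^d$ these hold for all smooth $U$ and $Q$.

The three drifts proposed in [8] have the form $\psi(\pi)J\nabla\log\pi$, where $\psi=1$, or $\psi(s)=\alpha s^\alpha$ with $\alpha>0$, or $\psi\in C_c^\infty(\mathbb R)$. They correspond to $Q=\big(\int_0^1\psi(t\pi)\,dt\big)J$. For them the second assumption follows from the first. Indeed, inserting the quadratic upper bound for $U$ around $x$ into $\int e^{-U}$ gives $\pi(x)\le Ce^{-|\nabla U(x)|^2/C}$.

Throughout, $C$ denotes a constant which depends only on $d$, on the scheme, and on finitely many of the bounds in Assumptions 2.1 and on the derivatives of the test function. We write $\mathcal O(t^k)$ for a function of $x$ bounded by $Ct^k(1+|\nabla U(x)|)^C$ for $0<t\le1$. Integration by parts gives

$$\pi(|\nabla U|^{2k})=\pi\big(\nabla\cdot(|\nabla U|^{2k-2}\nabla U)\big)\le C_k\,\pi(|\nabla U|^{2k-2}).$$

The cutoff terms vanish by induction on $k$, because $\nabla U$ grows at most linearly. Hence an $\mathcal O(t^k)$ term has $L^2(\pi)$ norm at most $Ct^k$.

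The noise in (1.1) is additive and the drift has bounded derivatives. The semigroup $e^{t\mathcal L_\beta}$ therefore preserves $C_b^\infty$, with bounds which are locally uniform in $t$. In particular $C_b^\infty$ is a core for $\mathcal L_\beta$.

## 3. Unbiased Integrators for the Flow and the Diffusion

### 3.1 Elementary moves

Each step uses an auxiliary variable with law $\nu$, which is drawn at the start of the step and discarded at the end. Let $\mu=\pi\otimes\nu$. We need two choices, each with a family of *elementary vector fields* and a $\mu$-preserving involution $F$.

*Gaussian moves.* The auxiliary variable is $p\sim\mathcal N(0,I_d)$, and $F(x,p)=(x,-p)$. The elementary fields are

$$V_A=Ap\cdot\nabla_x-A^\top\nabla U\cdot\nabla_p,\qquad A\in\mathbb R^{d\times d}. \tag{3.1}$$

*Angular moves.* The auxiliary variable is a single uniform angle $\theta$, and $F$ replaces it by the antipodal angle. For $v\in\mathbb R^d$ let

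$$V_v=\cos\theta\;v\cdot\nabla_x+\sin\theta\,(v\cdot\nabla U)\,\partial_\theta. \tag{3.2}$$

The elementary fields are the images of the fields $V_v$ under the maps $G_c(x,\theta)=(x,\theta+c(x))$, with $c\in C_b^\infty$. These maps preserve $\mu$ and volume, and commute with $F$.

The fields (3.1) and (3.2) are divergence free with respect to $\mu$. Each is the sum of two terms whose flows are explicit and are reversed by $F$. For the second term of (3.2), the flow multiplies $\tan(\theta/2)$ by $e^s$, where $s=t\,v\cdot\nabla U(x)$, and its Jacobian is $(\cosh s-\cos\theta\sinh s)^{-1}$.

Fix $m\ge2$. Let $T_\varepsilon$ be a palindromic composition of the two flows which has order at least $m$. Such compositions exist for every $m$ [25], and for $m=2$ we take the leapfrog method. For the image of a field under $G_c$ we use $G_cT_\varepsilon G_c^{-1}$, which requires only values of $c$. In every case

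$$FT_\varepsilon F=T_{-\varepsilon}=T_\varepsilon^{-1}. \tag{3.3}$$

The *move* along the field sends a point $z$ to $T_\varepsilon z$ with probability

$$1\wedge\frac{\mu(T_\varepsilon z)\,|\det DT_\varepsilon(z)|}{\mu(z)}, \tag{3.4}$$

and to $Fz$ otherwise.

A finite list $(V_1,\dots,V_N)$ of elementary fields of one kind defines a Markov kernel on $\mathsf X$: draw the auxiliary variable, make the $N$ moves in order, and return the position. By a *scheme* we mean such a kernel or a finite mixture of them. A scheme is explicit, and it evaluates $U$ and $\nabla U$ a number of times which is bounded independently of $\varepsilon$ and $U$.

### 3.2 First order schemes

**Proposition 3.1.** *Every scheme leaves $\pi$ invariant, for every $\varepsilon>0$ and every smooth target.*

*Suppose that Assumptions 2.1 hold with $Q=J$ constant. Use Gaussian leapfrog moves, and let $f\in C_b^\infty$.*

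1. *The list of matrices $\big((I-J)/\sqrt2,\ (I+J)/\sqrt2\big)$ with $\varepsilon=\sqrt{\Delta t}$, which is the scheme (1.3), gives a kernel with $P_{\Delta t}f=f+\Delta t\,\mathcal Lf+\mathcal O(\Delta t^2)$.*
2. *The list $(I,\ J,\ -I-J)$ with $\varepsilon=\sqrt\tau$ gives a kernel $\Psi_\tau$ with*

$$\Psi_\tau f=f+\tau\mathcal Af+\mathcal O(\tau^2),\qquad \Psi_\tau^*f=f-\tau\mathcal Af+\mathcal O(\tau^2). \tag{3.5}$$

In the second scheme the position runs round a random triangle of size $\sqrt\tau$. The triangle fails to close by $\tau\gamma(x)$, to leading order, whatever the value of $p$.

### 3.3 Schemes of arbitrary order

The dependence on the auxiliary variable can be cancelled to any order.

**Theorem 3.2 (the flow).** *Fix a skew-symmetric $Q\in C_b^\infty$ and an integer $r\ge1$. There is a scheme $\Psi_\tau$ of angular moves, with $\varepsilon=\sqrt\tau$, such that whenever Assumptions 2.1 hold,*

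$$\int|y-\phi_\tau(x)|\,\Psi_\tau(x,dy)=\mathcal O(\tau^{r+1}). \tag{3.6}$$

*Its adjoint satisfies the same estimate with $\phi_{-\tau}$, so (3.5) holds.*

*If $Q=J$ is constant, Gaussian moves can be used instead. The numbers of evaluations of $U$ and $\nabla U$, and of multiplications by $J$, then depend only on $r$ and not on the dimension.*

**Theorem 3.3 (the diffusion).** *For $Q$ and $r$ as above there is a scheme $P_{\Delta t}$ of angular moves, with $\varepsilon=\sqrt{\Delta t}$, such that whenever Assumptions 2.1 hold,*

$$P_{\Delta t}f=\sum_{k=0}^r\frac{\Delta t^k}{k!}\mathcal L^kf+\mathcal O(\Delta t^{r+1}),\qquad f\in C_b^\infty. \tag{3.7}$$

*Consequently $\|P_{\Delta t}^nf-e^{n\Delta t\mathcal L}f\|\le C_T\Delta t^r$ for $n\Delta t\le T$.*

Both schemes leave $\pi$ exactly invariant by Proposition 3.1. They use values of $Q$ but none of its derivatives.

## 4. Characterisation of the Admissible Drifts on $\mathbb T^d$

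On the torus, not every drift with $\nabla\cdot(\pi\gamma)=0$ has the form (2.1). An example is $\gamma=e_1/\pi$. The remaining drifts are out of reach of a class of algorithms much wider than ours.

An *$(n,\rho)$-rule* is a randomised algorithm of the following kind. Given $x\in\mathbb T^d$, it evaluates $U$ and any of its derivatives at no more than $n$ points, chosen adaptively and anywhere on the torus. It then returns $x+D$, where $D\in\mathbb R^d$ and $|D|\le\rho$. The rule is *exact* if it leaves $e^{-U}dx$ invariant for every smooth $U$.

**Theorem 4.1.** *If an $(n,\rho)$-rule is exact and $2\rho(n+2)<1$, then its mean displacement in equilibrium vanishes for every smooth target: $\mathbb E_\pi D=0$.*

The relation between $n$ and $\rho$ is sharp up to a constant. Consider the rule which moves by $e_1/n$ with probability $\min_k\pi(x+ke_1/n)/\pi(x)$. It is an exact $(n,1/n)$-rule, and its mean displacement is not zero.

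**Theorem 4.2.** *Let $\pi>0$ and $\gamma$ be smooth on $\mathbb T^d$, with $\nabla\cdot(\pi\gamma)=0$. The following are equivalent.*

1. *$\int\gamma\,d\pi=0$.*
2. *There are exact $(n,\rho_{\Delta t})$-rules, with $n$ fixed and $\rho_{\Delta t}\to0$, whose kernels for the target $\pi$ satisfy $(P_{\Delta t}f-f)/\Delta t\to\mathcal Lf$ in $L^1(\pi)$ for all smooth $f$.*
3. *For every $r\ge1$ there are such rules satisfying (3.7).*

*The same equivalence holds with $\mathcal A$ in place of $\mathcal L$.*

Within this class of algorithms, then, a drift can be integrated without bias either to every order or not at all. What decides the matter is whether the current $\pi\gamma$ has a net flux around the torus.

## 5. Ergodicity and Asymptotic Variance of the Splitting Scheme

Let $\Theta$ be the kernel of the Metropolis-adjusted Langevin algorithm (MALA) with step $\Delta t/2$. Let $\Psi_\tau$ be a flow integrator from Proposition 3.1 or Theorem 3.2. In place of the splitting scheme of [8] we take the symmetric composition

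$$P=\Theta\,\Psi_{\beta\Delta t}\,\Theta. \tag{5.1}$$

It has no bias, for any $\beta\ge0$ and $\Delta t>0$. For $f\in L_0^2$, the asymptotic variances per unit time of (5.1) and (1.1) are

$$\widehat\sigma^2_{\beta,\Delta t}(f)=2\Delta t\,\langle f,(I-P)^{-1}f\rangle-\Delta t\,\|f\|^2,\qquad \sigma^2_\beta(f)=2\langle f,(-\mathcal L_\beta)^{-1}f\rangle.$$

Let $\lambda$ be the norm of $\Theta$ on $L_0^2$.

**Theorem 5.1.**

1. *Suppose that $\lambda<1$. For every $\beta$, the norm of $P$ on $L_0^2$ is at most $\lambda^2$, and*
$$\widehat\sigma^2_{\beta,\Delta t}(f)\le\widehat\sigma^2_{0,\Delta t}(f)\qquad\text{for all }f\in L_0^2.$$
2. *Suppose that Assumptions 2.1 hold, and that $\lambda^2\le1-c_0\Delta t$ for some $c_0>0$ and all small $\Delta t$. Let $f\in L_0^2$ and $\Delta t\to0$. If $\beta$ is fixed, then $\widehat\sigma^2_{\beta,\Delta t}(f)\to\sigma^2_\beta(f)$. If $\beta\to\infty$ and $\beta\Delta t\to0$, then*
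$$\limsup\widehat\sigma^2_{\beta,\Delta t}(f)\le\inf_{b\ge0}\sigma^2_b(f).$$

The hypotheses on $\lambda$ concern MALA alone. On $\mathbb T^d$ it is known that $\|\Theta^nf\|_\infty\le Ce^{-cn\Delta t}\|f\|_\infty$ for bounded mean zero $f$, uniformly in small $\Delta t$ ([10]; see also [8, Theorem C.3] with $\gamma=0$). Since $\Theta$ is self-adjoint, the hypothesis of part 2 follows.

The ergodicity theorem of [8] on $\mathbb R^d$ requires the numerical flow to be weak at infinity. Part 1 needs no such condition, and so it covers the unbounded drift $J\nabla\log\pi$. In part 2, $\beta$ may be almost as large as $1/\Delta t$, even with the three-move integrator. For a first order deterministic integrator, the leading bias term of [8] is small only when $\beta\ll\Delta t^{-1/2}$.

## 6. Gaussian Target Distributions

A gain per unit time need not be a gain per gradient evaluation. The following example shows that high order flow integrators turn one into the other.

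Fix an even dimension $d$, and let $\pi=\mathcal N(0,H^{-1})$. Suppose that $H$ is block diagonal, and that each $2\times2$ block has eigenvalues $1$ and $1/\kappa$ with arbitrary eigenvectors. Let $J$ have the blocks $\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

**Theorem 6.1.** *Let $\delta>0$ and $r\ge1+1/\delta$. Define $P$ by (5.1), using the order $r$ integrator with Gaussian moves, $\beta=\sqrt\kappa$ and $\Delta t=\kappa^{-1/2-\delta}$. For large $\kappa$ and every initial law $\pi_0\le M\pi$,*

$$\|\pi_0P^n-\pi\|_{TV}\le CM\big(e^{-n\Delta t/3}+n\Delta t^{3/2}+\Delta t\big),$$

*where $C$ depends only on $d$ and $r$. For fixed $M$ and large $\kappa$, any fixed accuracy is therefore reached after $O(\kappa^{1/2+\delta})$ gradient evaluations.*

*In contrast, let $\widetilde P$ be any $\pi$-reversible kernel whose mean square jump in equilibrium is at most $s^2$. There is a law $\pi_0\le2\pi$ for which $\|\pi_0\widetilde P^n-\pi\|_{TV}\le0.1$ requires $n\ge0.4\,\kappa/s^2$.*

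Square root gains are known for Metropolised chains which carry a momentum from one step to the next; see for instance [3]. The chain (5.1) carries only its position, and its mean square jump tends to zero as $\kappa\to\infty$.

## 7. Proofs of the Main Results

### 7.1 Invariance and expansion of a scheme

**Lemma 7.1.** *The kernel defined by $(V_1,\dots,V_N)$ leaves $\pi$ invariant. Its adjoint is the kernel defined by $(-V_N,\dots,-V_1)$.*

*Proof.* By (3.3), $FT_\varepsilon$ is an involution. The Metropolis kernel $K_0$ which proposes this involution and accepts with probability (3.4) is $\mu$-reversible [23, 9]. The move is $K=K_0\mathcal F$, where $\mathcal Fg=g\circ F$, so it preserves $\mu$. Its adjoint in $L^2(\mu)$ is $\mathcal FK_0=\mathcal FK\mathcal F$, which by (3.3) is the move along the opposite field.

The kernel on $\mathsf X$ is the compression of $K_1\cdots K_N$ to the functions of $x$. Both claims follow. ∎

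Let $z$ be the starting point, including the auxiliary variable. Put $w=1+|\nabla U(x)|+|p|$, omitting $|p|$ for angular moves. Let $X$ be the returned position, and let $Y$ be the position obtained if every proposal is accepted. On the torus we lift positions to $\mathbb R^d$.

**Lemma 7.2.** *Suppose that the first of Assumptions 2.1 holds and $0<\varepsilon\le1$.*

1. *$|X-x|+|Y-x|\le C\varepsilon w$. For angular moves, $|X-x|\le C\varepsilon$ with $C$ independent of $U$.*
2. *$\mathbb P(X\ne Y\mid z)\le C\varepsilon^{m+1}w^C$.*
3. *Let $f$ be smooth with bounded derivatives of order at least one, and let $k\ge0$. Then $f(Y)$ differs from its Taylor polynomial of degree $k$ in $\varepsilon$ by at most $C\varepsilon^{k+1}w^C$. Up to degree $m$, its Taylor coefficients are those of the formal series $e^{\varepsilon V_1}\cdots e^{\varepsilon V_N}f$.*

*Proof.* A scheme consists of a fixed number of substeps. A position substep has length at most $C\varepsilon|p|$ for Gaussian moves and at most $C\varepsilon$ for angular moves. Since $\nabla U$ is Lipschitz, each substep increases $w$ by at most a constant factor. This proves the first claim.

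Suppose next that $\varepsilon w\le1$, and follow the path on which all proposals are accepted. The parameter $s$ of each angular substep then lies in a bounded interval. By the chain rule and induction over the substeps, every $\varepsilon$-derivative of positive order of every intermediate point is bounded by $Cw^C$ on $[0,\varepsilon]$. The same is then true of $f(Y)$, and of the logarithm $\ell_j$ of the ratio in (3.4) at the $j$th move.

The integrator $T_\varepsilon$ differs from the exact flow by $\varepsilon^{m+1}$ times a smooth function of $(\varepsilon,z)$. This identifies the Taylor coefficients of $f(Y)$ up to degree $m$. The exact flow preserves $\mu$, so it also shows that the Taylor coefficients of $\ell_j$ vanish up to degree $m$. Both claims now follow from Taylor's theorem, because $\mathbb P(X\ne Y\mid z)\le\sum_j|\ell_j|$.

If $\varepsilon w>1$, the quantities to be estimated are at most $Cw^C$, by the first claim and the bounds on derivatives at $\varepsilon=0$. Multiplying by a power of $\varepsilon w$ gives the result. ∎

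### 7.2 The commutator identities

For Gaussian moves and $f=f(x)$, differentiation gives

$$V_AV_Bf=\nabla^2f[Ap,Bp]-BA^\top\nabla U\cdot\nabla f.$$

The first term is symmetric in $A$ and $B$. Hence, when $Q=J$,

$$\int V_I^2f\,d\nu=\mathcal Sf,\qquad \tfrac12[V_I,V_J]f=-J\nabla U\cdot\nabla f=\mathcal Af. \tag{7.1}$$

The second identity holds for every $p$, without averaging.

*Proof of Proposition 3.1.* Invariance is Lemma 7.1. For accuracy, apply Lemma 7.2 with $m=2$ and $k=3$. Rejections have probability $\mathcal O(\varepsilon^3)$ and change $f$ by at most $C\varepsilon w$, so they contribute $\mathcal O(\varepsilon^4)$.

Changing the signs of both $\varepsilon$ and $p$ leaves $Y$ unchanged. The coefficients of $\varepsilon$ and $\varepsilon^3$ in $f(Y)$ are therefore odd in $p$, and average to zero. For a list $(A_1,\dots,A_N)$ the coefficient of $\varepsilon^2$ is

$$\tfrac12V_{A_1+\dots+A_N}^2f+\tfrac12\sum_{j<k}[V_{A_j},V_{A_k}]f.$$

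For the first list this is $V_I^2f+\frac12[V_I,V_J]f$. For the second it is $\frac12[V_I,V_J]f$, and for the adjoint list $(I+J,-J,-I)$ it is $-\frac12[V_I,V_J]f$. Now use (7.1). ∎

The MALA kernel $\Theta$ is the leapfrog scheme for the list $(I)$ with $\varepsilon=\sqrt{\Delta t}$. The same argument recovers the known facts that it rejects with probability $\mathcal O(\Delta t^{3/2})$ and that

$$\Theta f=f+\tfrac12\Delta t\,\mathcal Sf+\mathcal O(\Delta t^2). \tag{7.2}$$

We turn to angular moves. For a complex vector field $Z$ on $\mathsf X$, put $\operatorname{div}_\pi Z=\nabla\cdot Z-Z\cdot\nabla U$ and

$$V_Z=\operatorname{Re}(e^{-\mathrm i\theta}Z)\cdot\nabla_x+\operatorname{Im}(e^{-\mathrm i\theta}\operatorname{div}_\pi Z)\,\partial_\theta.$$

This expression is real linear in $Z$. For $Z=e^{\mathrm ic(x)}v$ with $v\in\mathbb R^d$, it equals

$$\cos(\theta-c)\,v\cdot\nabla_x+\big(\sin(\theta-c)\,v\cdot\nabla U+\cos(\theta-c)\,v\cdot\nabla c\big)\partial_\theta.$$

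This is the image of (3.2) under $G_c$, so it is elementary.

**Lemma 7.3.** *Let $q_j=Qe_j$. The fields $V_{q_j}$ and $V_{\mathrm iq_j}$ are finite real linear combinations of elementary fields. For $f=f(x)$ and every $\theta$,*

$$\mathcal Sf=\sum_j\big(V_{e_j}^2+V_{\mathrm ie_j}^2\big)f,\qquad \mathcal Af=\frac12\sum_j\big([V_{e_j},V_{q_j}]+[V_{\mathrm ie_j},V_{\mathrm iq_j}]\big)f. \tag{7.3}$$

*Proof.* Choose $R>\sup_{j,k,x}|Q_{kj}(x)|$, and let $c_{kj}=\arccos(Q_{kj}/2R)$, which belongs to $C_b^\infty$. Then

$$q_j=R\sum_k\big(e^{\mathrm ic_{kj}}+e^{-\mathrm ic_{kj}}\big)e_k.$$

Multiplication by $\mathrm i$ adds a constant to each phase. This proves the first claim.

Let $u$ and $v$ be real vector fields, and put $g=v\cdot\nabla f$. Then $V_vf=g\cos\theta$ and $V_{\mathrm iv}f=g\sin\theta$, so

$$V_uV_vf=\cos^2\theta\;u\cdot\nabla g+\sin^2\theta\;g\operatorname{div}_\pi u,$$

$$V_{\mathrm iu}V_{\mathrm iv}f=\sin^2\theta\;u\cdot\nabla g+\cos^2\theta\;g\operatorname{div}_\pi u.$$

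The sum of the two is $\operatorname{div}_\pi(gu)$. Taking $u=v=e_j$ and summing over $j$ gives $\mathcal Sf$. Taking $(u,v)=(e_j,q_j)$ gives $\pi^{-1}\sum_{j,k}\partial_j(\pi Q_{kj}\partial_kf)=\mathcal Af$. Taking $(u,v)=(q_j,e_j)$ gives $-\mathcal Af$, by skew-symmetry. ∎

The operators on the right of (7.3), like the commutator in (7.1), send functions of $x$ to functions of $x$. Their powers therefore act as the powers of $\mathcal S$ and $\mathcal A$. This is what makes arbitrary order possible.

### 7.3 Schemes of arbitrary order

Set $m=2r+1$. Consider the algebra of real noncommutative polynomials in finitely many letters $\mathsf e_i$, with words longer than $m$ set to zero. Call an expression $e^{t_1\mathsf e_{i_1}}\cdots e^{t_N\mathsf e_{i_N}}$, with real $t_j$, a *product of exponentials*. The following lemma is classical in substance [5, 16] and is proved in the Appendix.

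**Lemma 7.4.** *Let $\mathsf a$ be a linear combination of brackets $[\mathsf e_i,\mathsf e_j]$, and let $\mathsf s$ be a sum of squares of letters. Then $e^{\mathsf a}$ is a product of exponentials, and $e^{\mathsf s+\mathsf a}$ is a finite convex combination of such products.*

*Proof of Theorem 3.2.* Assign a letter $\mathsf e_i$ to each elementary field $V^{(i)}$ which occurs in Lemma 7.3. Let $\mathsf s$ and $\mathsf a$ be the elements corresponding to the two expressions in (7.3). By Lemma 7.4,

$$e^{\mathsf a}=e^{t_1\mathsf e_{i_1}}\cdots e^{t_N\mathsf e_{i_N}}.$$

Define $\Psi_\tau$ by the list $(t_1V^{(i_1)},\dots,t_NV^{(i_N)})$. The coefficients and phases in this list do not depend on $U$.

Substitute $\varepsilon V^{(i)}$ for $\mathsf e_i$ in the identity above. Since $\varepsilon^{m+1}=\tau^{r+1}$, Lemmas 7.2 and 7.3 give

$$\Big|f(Y)-\sum_{k=0}^r\frac{\tau^k}{k!}\mathcal A^kf(x)\Big|\le C\tau^{r+1}w^C.$$

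The sum is the Taylor polynomial of $f(\phi_\tau(x))$. The remainder of that expansion is $\mathcal O(\tau^{r+1})$, because $1+|\nabla U(\phi_t(x))|\le e^{Ct}(1+|\nabla U(x)|)$ by Gronwall's inequality. Taking coordinate functions for $f$, we obtain

$$|Y-\phi_\tau(x)|\le C\tau^{r+1}w^C.$$

The first two parts of Lemma 7.2 bound $\mathbb E[\,|X-Y|\mid z]$ in the same way. Averaging over the auxiliary variable proves (3.6). By Lemma 7.1 the adjoint corresponds to the inverse product $e^{-\mathsf a}$, so it approximates $\phi_{-\tau}$.

If $Q=J$, use two letters for $V_I$ and $V_J$, take $\mathsf a=\frac12[\mathsf e_1,\mathsf e_2]$, and apply (7.1) in place of (7.3). The product for $e^{\mathsf a}$ and the composition $T_\varepsilon$ then depend only on $r$. ∎

*Proof of Theorem 3.3.* Write $e^{\mathsf s+\mathsf a}$ as a convex combination of products of exponentials, and let $P_{\Delta t}$ be the corresponding mixture. The same substitution gives (3.7).

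By Dynkin's formula, $e^{\Delta t\mathcal L}f$ has the same expansion, with a remainder of norm at most $\Delta t^{r+1}\|\mathcal L^{r+1}f\|$. Finally,

$$P_{\Delta t}^n-e^{n\Delta t\mathcal L}=\sum_{k=0}^{n-1}P_{\Delta t}^{n-1-k}\big(P_{\Delta t}-e^{\Delta t\mathcal L}\big)e^{k\Delta t\mathcal L}.$$

The functions $e^{k\Delta t\mathcal L}f$ are bounded in $C_b^\infty$ for $k\Delta t\le T$. The operator $P_{\Delta t}$ is a contraction of $L^2(\pi)$, because it preserves $\pi$. The global estimate follows. ∎

### 7.4 Admissible drifts on the torus

*Proof of Theorem 4.1.* It suffices to treat the first coordinate. Put

$$\mathcal J(U)=\int_{\mathbb T^d}e^{-U(x)}\,\mathbb E_x[D_1]\,dx.$$

For $a\in\mathbb R$, let $N_a=\lfloor x_1+D_1-a\rfloor-\lfloor x_1-a\rfloor$ be the signed number of crossings of $\{x_1=a\}$. The difference $D_1-N_a$ is the increment of the fractional part of $x_1-a$, which is a bounded function on the torus. By invariance we may therefore replace $D_1$ by $N_a$ in $\mathcal J(U)$. Now $|N_a|\le1$, and $N_a=0$ unless $x_1$ is within distance $\rho$ of $a$. Thus

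$$|\mathcal J(U)|\le\int_{\operatorname{dist}(x_1,a)\le\rho}e^{-U}dx\qquad\text{for every }a\text{ and every smooth }U. \tag{7.4}$$

Let $a_j=j/(n+2)$ for $j=1,\dots,n+2$. Since $2\rho(n+2)<1$, there are smooth functions $\chi_j(x_1)\ge0$ with disjoint supports such that $\chi_j=1$ within distance $\rho$ of $a_j$. For $t>0$ and $S\subset\{1,\dots,n+2\}$, put $U_S=U+t\sum_{j\in S}\chi_j$. By (7.4),

$$|\mathcal J(U_S)|\le e^{-t}\int e^{-U}dx\qquad\text{if }S\ne\emptyset. \tag{7.5}$$

Fix $x$ and the random input of the rule, and regard $e^{-U_S(x)}D_1$ as a function of $S$. The value and derivatives of $U_S$ at any one point depend on the membership in $S$ of at most one index. Our function is therefore computed by a decision tree of depth at most $n+1$.

It is consequently a linear combination of the indicators of the leaves of this tree. Each indicator ignores at least one of the $n+2$ indices, so its alternating sum over $S$ is zero. Integrating over $x$ and the random input gives

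$$\sum_S(-1)^{|S|}\mathcal J(U_S)=0.$$

Letting $t\to\infty$ and using (7.5), we conclude that $\mathcal J(U)=0$. ∎

*Proof of Theorem 4.2.* Clearly 3 implies 2.

Assume 2. Let $f=e^{\mathrm i\omega x_1}$ be the first Fourier mode. Multiply the consistency relation by $\bar f$ and integrate. Since $\pi(\nabla U)=0$, we obtain

$$\frac1{\Delta t}\,\mathbb E_\pi\big[e^{\mathrm i\omega D_1}-1\big]\longrightarrow\mathrm i\omega\,\pi(\gamma_1)-\omega^2.$$

The real part shows that $\mathbb E_\pi D_1^2=O(\Delta t)$. Since $|\sin\omega D_1-\omega D_1|\le C\rho_{\Delta t}D_1^2$, the imaginary part shows that $\mathbb E_\pi D_1/\Delta t\to\pi(\gamma_1)$. By Theorem 4.1 this limit is zero. The other coordinates are treated in the same way, which proves 1.

Assume 1. Then $\Delta h=\pi\gamma$ has a smooth vector solution on the torus. Its divergence is harmonic, hence constant. Therefore

$$Q_{jk}=\frac{\partial_kh_j-\partial_jh_k}{\pi}$$

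satisfies (2.1). Keep this $Q$ fixed. The scheme of Theorem 3.3 is exact for all targets and uses a fixed number of evaluations. By Lemma 7.2 it moves by at most $C\sqrt{\Delta t}$, whatever the target. This proves 3.

For $\mathcal A$ in place of $\mathcal L$, omit the term $-\omega^2$ and use Theorem 3.2. ∎

### 7.5 Asymptotic variance of the splitting scheme

*Proof of Theorem 5.1.* Write $\tau=\beta\Delta t$ and $\Psi=\Psi_\tau$. Since $\Psi$ preserves $\pi$, it is a contraction of $L_0^2$. This gives the bound on the norm of $P$.

Put

$$\mathcal E=\frac{I-\Theta^2}{\Delta t},\qquad g=\Delta t\,(I-P)^{-1}f,\qquad v=\langle f,g\rangle.$$

Since $\langle g,Pg\rangle=\langle\Theta g,\Psi\Theta g\rangle\le\|\Theta g\|^2$, we have

$$\langle g,\mathcal Eg\rangle\le v. \tag{7.6}$$

By the Cauchy–Schwarz inequality, $v^2\le\langle f,\mathcal E^{-1}f\rangle\langle g,\mathcal Eg\rangle$. Hence $v\le\langle f,\mathcal E^{-1}f\rangle$, which proves part 1. This is the discrete form of the comparison used for diffusions in [7, 20].

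For part 2, note that $\Theta$, $\Psi$ and $\Psi^*$ tend strongly to the identity, by (3.5) and (7.2). For $\varphi\in C_b^\infty$ it follows that $\mathcal E\varphi\to-\mathcal S\varphi$. The hypothesis $\mathcal E\ge c_0$ on $L_0^2$ then gives

$$\langle\varphi,-\mathcal L_b\varphi\rangle=\langle\varphi,-\mathcal S\varphi\rangle\ge c_0\operatorname{Var}_\pi(\varphi).$$

So every $\mathcal L_b$ is invertible on $L_0^2$. Moreover $\Delta t\,(I-P)^{-1}$ has norm at most $1/c_0$ on $L_0^2$. We shall also use

$$I-P=(I-\Theta)+\Theta(I-\Psi)+\Theta\Psi(I-\Theta). \tag{7.7}$$

Let $\beta$ be fixed. By (7.7), $(I-P)\varphi/\Delta t\to-\mathcal L_\beta\varphi$. For mean zero $\varphi\in C_b^\infty$ we deduce that

$$\limsup\|g-\varphi\|\le c_0^{-1}\|f+\mathcal L_\beta\varphi\|.$$

Since $C_b^\infty$ is a core, $g\to(-\mathcal L_\beta)^{-1}f$. The variances therefore converge.

Now let $\beta\to\infty$ and $\tau\to0$. Pass to a sequence along which $v$ tends to its upper limit $v_\infty$ and $g$ converges weakly to some $g_\infty$. Then $v_\infty=\langle f,g_\infty\rangle$. Applying (7.7) to $P^*=\Theta\Psi^*\Theta$ gives $(I-P^*)\varphi/\tau\to\mathcal A\varphi$. Hence

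$$\langle g_\infty,\mathcal A\varphi\rangle=\lim\frac{\langle(I-P)g,\varphi\rangle}{\tau}=\lim\frac{\langle f,\varphi\rangle}{\beta}=0.$$

By (7.6), $\langle g,\mathcal E\varphi\rangle^2\le v\,\langle\varphi,\mathcal E\varphi\rangle$. In the limit,

$$\langle g_\infty,-\mathcal S\varphi\rangle^2\le v_\infty\langle\varphi,-\mathcal S\varphi\rangle.$$

Neither side changes if $\mathcal S$ is replaced by $\mathcal L_b$. Letting $\varphi$ tend to $(-\mathcal L_b)^{-1}f$ in the graph norm yields $v_\infty^2\le\frac12v_\infty\sigma_b^2(f)$. Thus $2v_\infty\le\sigma_b^2(f)$ for every $b$. ∎

### 7.6 Gaussian targets

*Proof of Theorem 6.1.* Since $\|H\|=1$, the constants of the previous subsections do not depend on $\kappa$. Let $\bar\Theta$ be the unadjusted Euler kernel with step $\Delta t/2$. Let $\bar P$ be the kernel (5.1) with $\Theta$ replaced by $\bar\Theta$ and $\Psi_\tau$ replaced by the exact flow.

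The kernels $\Theta(x,\cdot)$ and $\bar\Theta(x,\cdot)$ differ in total variation by $\mathcal O(\Delta t^{3/2})$. Also

$$\|\bar\Theta(x,\cdot)-\bar\Theta(x',\cdot)\|_{TV}\le C|x-x'|/\sqrt{\Delta t}.$$

Replace the factors of $P^n$ by those of $\bar P^n$ one at a time, starting from the last. By exact invariance, the law entering the factor being replaced is at most $M\pi$. Each flow factor is followed by $\bar\Theta$, so (3.6) gives

$$\|\pi_0P^n-\pi_0\bar P^n\|_{TV}\le CMn\big(\Delta t^{3/2}+\tau^{r+1}\Delta t^{-1/2}\big)\le CMn\Delta t^{3/2}. \tag{7.8}$$

In the last step we used $\tau=\kappa^{-\delta}$ and $\delta(r+1)\ge1+2\delta$, which give $\tau^{r+1}\le\Delta t^2$.

Now put $y=H^{1/2}x$. Since $H^{1/2}JH^{1/2}=\kappa^{-1/2}J$, the exact flow over time $\tau$ is $y\mapsto e^{-\Delta tJ}y$. Hence $\bar P(y,\cdot)=\mathcal N(By,\Gamma)$, where, uniformly in $\kappa$,

$$B=I-\Delta t\,(H+J)+O(\Delta t^2),\qquad \Gamma=2\Delta t\,H+O(\Delta t^2)=I-BB^\top+O(\Delta t^2).$$

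Each block of $H+J$ has trace and determinant equal to $1+1/\kappa$. Its two eigenvalues therefore have real part at least $1/2$ and lie at least $\sqrt3$ apart. It follows that $\|B^n\|\le Ce^{-n\Delta t/3}$ for small $\Delta t$.

The covariance of $\bar P^n(y,\cdot)$ is

$$\sum_{k<n}B^k\Gamma(B^k)^\top=I-B^n(B^n)^\top+O(\Delta t).$$

Therefore

$$\|\bar P^n(y,\cdot)-\mathcal N(0,I)\|_{TV}\le C\big((1+|y|)e^{-n\Delta t/3}+\Delta t\big).$$

Integrating against $\pi_0$ and adding (7.8) proves the upper bound.

For the lower bound, let $u$ be a unit eigenvector of $H$ with eigenvalue $1/\kappa$. Put $f(x)=\sin(u\cdot x/\sqrt\kappa)$ and $\pi_0=(1+f)\pi$. Then

$$\|f\|^2=\frac{1-e^{-2}}2>0.4,\qquad \langle f,(I-\widetilde P)f\rangle\le\frac{s^2}{2\kappa}.$$

Since $t^n\ge1-n(1-t)$ on $[-1,1]$, the spectral theorem gives

$$2\|\pi_0\widetilde P^n-\pi\|_{TV}\ge\langle f,\widetilde P^nf\rangle\ge0.4-\frac{ns^2}{2\kappa}.$$

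The claim follows. ∎

## 8. Discussion

For the drifts proposed in [8], the trade-off between bias and variance can be removed by letting the integrator of the deterministic flow be random. Each move preserves the target exactly, and the drift arises from the order in which the moves are made. On the torus, the only obstruction for exact rules with short steps and bounded cost is a nonzero net flux.

We have not optimised the schemes or tested them numerically. The number of moves supplied by Lemma 7.4 grows rapidly with $r$. For variable $Q$, and in Theorem 3.3, it also grows with $d$. The error constants depend on $d$ in all cases. Our ergodicity and variance results concern the splitting scheme (5.1), and we do not claim that it is more efficient than the lifted chains of [19, 15].

Two natural next steps are to find the shortest lists of a given order, and to determine the optimal scaling of the two-move scheme (1.3) in high dimension.

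## Appendix. Proof of Lemma 7.4

Let $\mathfrak g$ be the Lie algebra generated by the letters. It is nilpotent, so $\mathbb G=\exp\mathfrak g$ is a group, by the Baker–Campbell–Hausdorff formula, and a closed submanifold of the algebra.

We first show that every $g\in\mathbb G$ is a product of exponentials. Suppose that $g-1$ begins in degree $k$. Its leading term is that of $\log g$, so it is a sum of multiples of iterated brackets of $k$ letters. If $g_1-1$ and $g_2-1$ have leading terms $\mathsf b_1$ and $\mathsf b_2$, then

$$g_1g_2g_1^{-1}g_2^{-1}=1+[\mathsf b_1,\mathsf b_2]+\text{terms of higher degree}.$$

Each multiple of an iterated bracket is therefore the leading term of an iterated group commutator of elements $e^{t\mathsf e_i}$. Multiplying $g$ by the inverses of these commutators removes its term of degree $k$. After at most $m$ such stages we reach the identity. Thus $g$ is a product of exponentials, and this applies in particular to $g=e^{\mathsf a}$.

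Now let $\mathsf s=\sum_{i\in I}\mathsf e_i^2$, and consider the linear Stratonovich equation

$$dg_t=g_t\,\mathsf a\,dt+\sqrt2\sum_{i\in I}g_t\,\mathsf e_i\circ dW_t^i,\qquad g_0=1.$$

Its vector fields are tangent to $\mathbb G$, so $g_1\in\mathbb G$ almost surely. Its Itô drift is $g_t(\mathsf s+\mathsf a)$, so $\mathbb Eg_1=e^{\mathsf s+\mathsf a}$. In finite dimensions, the mean of an integrable random vector lies in the convex hull of any set which carries its law. Hence $e^{\mathsf s+\mathsf a}$ is a finite convex combination of elements of $\mathbb G$. ∎
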